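# A Sharp Reverse Ziv–Zakai Inequality for Change-Point, Edge and Other Implicitly Defined Estimators of Non-Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmetcik, Orguner and Candan predict the mean square error (MSE) of an implicitly defined estimator (IDE) from pairwise error probabilities. Their expression is exact for symmetric unimodal objective functions. We ask how much worse than predicted an estimator can be when its objective function is rough and has many peaks. It is shown that the true MSE is at most four times the predicted one, at every sample size and noise level, for two classes of problems. The first contains every objective function that is a concave trend plus noise with exchangeable increments. The second contains maximum likelihood (ML) location of S-shaped edges and of cusps in white Gaussian noise. The constant four is optimal in both classes. For ML problems in these classes, the Ziv–Zakai bound is therefore tight to within a factor of four, and ML has efficiency at least 1/4. For change points with a symmetric, continuously distributed log-likelihood ratio, the ML MSE is shown to lie between two and three times the prediction. The constant two is optimal.

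## 1. Introduction

The accuracy of an estimator can be assessed by a lower bound, an upper bound or a prediction. Lower bounds describe the difficulty of the problem. The Cramér–Rao bound needs a smooth likelihood, whereas the Ziv–Zakai bound (ZZB) [2, 3] needs only the error probabilities of binary tests. Upper bounds describe a particular estimator. For ML they are usually derived from Hellinger integrals and a maximal inequality [4], which gives rates of convergence but not sharp constants. Predictions, such as the method of interval errors [5], aim at the actual MSE and generally come without a guarantee.

An IDE is the maximizer of a data-dependent objective function. Mehmetcik, Orguner and Candan [1] predict its MSE by integrating the probability that a wrong parameter value scores at least as well as the true one. They prove that the prediction is exact for symmetric unimodal objective functions and that its Bayesian average for the maximum a posteriori estimator is the ZZB. They also observe that it tends to fall below the simulated MSE, and they ask about its lower bounding properties.

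The problem considered here is the opposite one: *does a small predicted MSE guarantee a small true MSE?* A union bound suggests that it does not. It gives the error probability at distance $n$ the weight $n^2$, while the prediction gives it the weight $n/2$. A guarantee looks especially unlikely in change-point problems, where the objective function is a random walk with local maxima at every scale. Nevertheless, we show that the true MSE

- is at most four times the prediction for *stochastically concave* objective functions, including those of matched and mismatched change-point estimators (Theorem 1),
- obeys the same bound for ML location of edges and cusps in Gaussian noise, where the increments of the objective function are dependent (Theorem 2),
- is at most four times the smallest attainable MSE in the corresponding ML problems (Corollary 1),
- is between two and three times the prediction for symmetric change-point models (Theorem 3).

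Conditions for exact and asymptotic tightness of the ZZB are given in [3, 6]. The distribution of the ML change-point estimate was expressed through maxima of random walks by Hinkley [7], and bounds and approximations for it appear in [8, 9]. In the Brownian limit, the ML and optimal MSEs are $26$ (Terent'yev, see [10]) and $16\zeta(3)$ [11]. The corresponding constants for Poisson and cusp models are studied by simulation in [10, 12]. We are not aware of an earlier comparison between these MSEs and the ZZB, or the expression of [1], with model-independent constants.

Several ingredients are classical. For exchangeable increments without a trend, Theorem 1 follows quickly from Sparre Andersen's equivalence principle [13]. Our recursion adapts the argument for the expected maximum in Kac [14]. Theorem 2 combines that recursion with Gaussian interpolation [15] and a reflection symmetry of likelihood ratios. Theorem 3 starts from the Baxter–Spitzer identity [16].

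Notation: $E[Y;\mathcal E]$ is the expectation of $Y$ times the indicator of $\mathcal E$. The standard normal tail probability is $Q(\cdot)$, convolution is denoted by $*$, and $\delta_0$ is the unit mass at zero.

## 2. Problem Definition

Let $\bar\theta\in\Theta$ be the true parameter value, and let

$$
\hat\theta\triangleq\arg\max_{\theta\in\Theta}\mathcal L(\mathbf x;\theta),\qquad
X_h\triangleq\mathcal L(\mathbf x;\bar\theta+h)-\mathcal L(\mathbf x;\bar\theta).
$$

We assume that $\mathcal L$ is finite and that $\hat\theta$ exists almost surely. For ML estimation, $\mathcal L$ is the log-likelihood. After the substitution $h=2\epsilon$, the prediction of [1] for $\mathrm{MSE}\triangleq E(\hat\theta-\bar\theta)^2$ reads

$$
\widehat{\mathrm{MSE}}=\frac12\int_{\Theta-\bar\theta}|h|\,P(X_h\ge0)\,dh. \tag{1}
$$

Change points are discrete, so we mainly let $\Theta$ be a finite or infinite set of consecutive integers. Ties are resolved in favor of the larger parameter value. The pairwise error event is then $\mathcal E_n\triangleq\{X_n\ge0\}$ for $n>0$ and $\mathcal E_n\triangleq\{X_n>0\}$ for $n<0$. With $p_n\triangleq P(\mathcal E_n)$, the grid form of (1) is

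$$
\widehat{\mathrm{MSE}}\triangleq\frac12\sum_{n\ne0}|n|\,p_n , \tag{2}
$$

where sums run over $n\in\Theta-\bar\theta$. Remark 2 returns to continuous parameters.

## 3. Case of Stochastically Concave Objective Functions

Let $\xi_i\triangleq X_i-X_{i-1}$ be the increments to the right of $\bar\theta$. We call the objective function *stochastically concave* if

$$
E[F(\xi_2,\dots,\xi_n);\mathcal E_n]\le E[F(\xi_1,\dots,\xi_{n-1});\mathcal E_n] \tag{3}
$$

for every admissible $n\ge2$ and every bounded measurable $F$ that is nondecreasing in each argument. The same condition is required on the left, with increments $X_{-i}-X_{-i+1}$ and events $\mathcal E_{-n}$.

**Theorem 1.** *Let the objective function be stochastically concave. For every nondecreasing convex $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$,*

$$
E\,\varphi(|\hat\theta-\bar\theta|)\le\sum_{n\ne0}\big[\varphi(|n|)-\varphi(|n|-1)\big]p_n. \tag{4}
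$$

*In particular,*

$$
\boxed{\mathrm{MSE}\le\sum_{n\neq0}(2|n|-1)p_n\le4\,\widehat{\mathrm{MSE}}.} \tag{5}
$$

**Proof:** See Appendix A. The search window is enlarged one point at a time. A new point matters only if it beats the true value, and in that case the true value can be removed from the window. Enlarging the window thus amounts to sliding it by one step. ∎

Every concave objective function satisfies (3), since its increments decrease. The next statement provides rough examples.

**Proposition 1.** *Suppose that, on each side of $\bar\theta$, the increments have the form $\xi_i=c_i+\eta_i$, where $c_1\ge c_2\ge\cdots$ are constants and the $\eta_i$ are exchangeable. Then the objective function is stochastically concave.*

**Proof:** Replacing $(\eta_1,\dots,\eta_n)$ by $(\eta_n,\eta_1,\dots,\eta_{n-1})$ preserves both the distribution and the sum. Hence the left side of (3) equals $E[F(c_2+\eta_1,\dots,c_n+\eta_{n-1});\mathcal E_n]$. Now use $c_{i+1}\le c_i$. ∎

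**Example 1 (Change point).** Let the $x_i$ be independent, with density $f_0$ for $i\le\bar\theta$ and $f_1$ for $i>\bar\theta$. Let $\mathcal L(\mathbf x;\theta)-\mathcal L(\mathbf x;\theta-1)=\psi(x_\theta)$ for any real function $\psi$. The increments are i.i.d. on each side, so (5) holds without moment assumptions. For mutually absolutely continuous $f_0$ and $f_1$, the choice $\psi=\ln(f_0/f_1)$ gives ML. Other choices give misspecified and robust estimators.

**Example 2 (Unknown levels and gradual change).** Let $x_i=s_i+v_i$, $i=1,\dots,N$, with $s_i$ nondecreasing and $v_i$ i.i.d. The cumulative sum estimator maximizes $\sum_{i\le\theta}(\bar x-x_i)$, where $\bar x$ is the sample mean. The centered noise samples are exchangeable and the trend is concave. Hence (5) holds about every reference index $\bar\theta$. The same is true if $\bar x$ is replaced by a fixed level whose crossing time is sought.

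**Example 3 (Optimality of the constant).** In Example 1, take $N$ binary samples, $\Theta=\{0,\dots,N\}$, $f_0(1)=\epsilon$ and $f_1(1)=2\epsilon$. As $\epsilon\to0$, all samples are zero with probability tending to one, and the likelihood is then strictly increasing. With $k=N-\bar\theta$, the ML estimator has

$$
\mathrm{MSE}\to k^2,\qquad \widehat{\mathrm{MSE}}\to k(k+1)/4 .
$$

The ratio approaches four as $k$ grows.

**Remark 1.** Some structural assumption is necessary. Take $N+1$ orthogonal signals of equal energy in white Gaussian noise, indexed by $\{0,\dots,N\}$, with $\bar\theta=0$. Frequency estimation on the DFT grid is an instance. All $p_n$ are equal, and $P(\hat\theta=n)/p_n\to1$ at high SNR. Therefore $\mathrm{MSE}/\widehat{\mathrm{MSE}}\to2(2N+1)/3$, which is unbounded in $N$.

## 4. Extension to Edge-Type Signals in Gaussian Noise

Consider ML estimation in the parametric mean model $\mathbf x=\mathbf m(\bar\theta)+\mathbf v$ with $\mathbf v\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$. Suppose that

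$$
d(h)\triangleq\frac{2}{\sigma^2}\|\mathbf m(\theta+h)-\mathbf m(\theta)\|^2
$$

depends only on $|h|$ and is positive for $h\neq0$. Then $X$ is Gaussian, with $X_0=0$ and

$$
EX_h=-d(h)/2,\qquad \operatorname{Var}(X_h-X_k)=d(h-k). \tag{6}
$$

In particular, $p_n=Q\big(\sqrt{d(n)}/2\big)$. Only (6) is used below, so real-valued and continuous-time measurements are covered too. The noise increments are now stationary but in general not exchangeable.

**Theorem 2.** *Let (6) hold, and put $\Delta_k\triangleq d(k+1)-d(k)$ for $k\ge0$.*

1. *If $\Delta_k$ is nondecreasing, then $E|\hat\theta-\bar\theta|\le\sum_{n\ne0}p_n$.*
2. *If $\Delta_k$ is nondecreasing and concave, then (4) and (5) hold.*
3. *If $\Delta_k$ is nonincreasing and $\bar\theta$ is an endpoint of $\Theta$, then the inequality in part 1 is reversed.*

**Proof:** See Appendix B. We interpolate between the window and its shifted copy. The derivative has an interior term and a boundary term, and a reflection determines the sign of the latter. ∎

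Parts 1 and 3 meet at constant $\Delta_k$, which is the case of independent increments. The constant four is again optimal. For $d(h)=\epsilon h^2$, $\Theta=\{0,\dots,N\}$ and $\bar\theta=0$, let $\epsilon\to0$. Then $p_n\to1/2$, and $\hat\theta$ becomes equally likely to be $0$ or $N$. The ratio $\mathrm{MSE}/\widehat{\mathrm{MSE}}$ tends to $4N/(N+1)$.

**Remark 2 (Continuous parameters).** Let $\Theta$ be a real interval. Suppose that $X$ has continuous paths and an almost surely unique maximizer, and that $P(X_h\ge0)$ is continuous for $h\ne0$. If Theorem 1 or part 2 of Theorem 2 applies on every uniform grid through $\bar\theta$, then $\mathrm{MSE}\le4\widehat{\mathrm{MSE}}$ holds for the integral (1).

To see this, restrict the search to a compact interval $I\subset\Theta$ containing $\bar\theta$. On $\{\hat\theta\in I\}$ the grid estimates converge to $\hat\theta$, and the rescaled sums (2) are Riemann sums. Apply Fatou's lemma and let $I$ increase to $\Theta$. Under (6), an attained maximum of a continuous $X$ is almost surely unique because $d(h)>0$ for $h\neq 0$ [17, Lemma 2.6].

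**Example 4 (Edge location).** Let the signal be $s(t-\theta)$, where $s'\ge0$ is integrable. Assume that the observation interval contains the whole transition for every $\theta$ in a compact interval $\Theta$. Then

$$
d''(h)\ \propto\ \int s'(t)s'(t+h)\,dt\ \ge0 ,
$$

so part 1 covers every such edge. If $s'$ is unimodal, that is, if the edge is S-shaped, then $d''$ is nonincreasing for $h>0$. This is the theorem that the difference of two i.i.d. unimodal variables is unimodal [18]. Thus $d'$ is nondecreasing and concave on $(0,\infty)$, and $\mathrm{MSE}\le4\widehat{\mathrm{MSE}}$ at every SNR and every $\bar\theta$.

## 5. Relationship to Performance Bounds

For finite $\Theta$, let an overline denote the average over $\bar\theta$. Let $\mathrm{MMSE}$ be the smallest average MSE among all real-valued estimators.

**Corollary 1.** *If the log-likelihood satisfies the assumptions of Theorem 1, or of part 2 of Theorem 2, at every $\bar\theta$, then*

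$$
\boxed{\overline{\widehat{\mathrm{MSE}}}\le\mathrm{MMSE}\le\overline{\mathrm{MSE}}_{\mathrm{ML}}\le4\,\overline{\widehat{\mathrm{MSE}}}.} \tag{7}
$$

*For a shift-invariant model on $\mathbb Z$, the same chain holds without averaging, with the minimax MSE in place of the MMSE.*

**Proof:** Only the first inequality remains to be shown. It is a grid form of the ZZB. For integers $t_1<\dots<t_r$ and any real $c$,

$$
G\triangleq\sum_{i<j}(t_j-t_i)=\sum_k(2k-r-1)(t_k-c).
$$

We have $\sum_k(2k-r-1)^2=r(r^2-1)/3\le2G$, because $t_j-t_i\ge j-i$. The Cauchy–Schwarz inequality therefore gives $\sum_k(t_k-c)^2\ge G/2$.

Apply this to the set $\{\theta:f(\mathbf x;\theta)>\ell\}$, with $c$ equal to an arbitrary estimate. Integration over $\ell>0$ and $\mathbf x$ yields

$$
\sum_\theta \mathrm{MSE}(\theta)\ge\frac12\sum_{i<j}(j-i)\int\min\{f(\mathbf x;i),f(\mathbf x;j)\}\,d\mathbf x .
$$

Each integral is the sum of the two error probabilities of the test between $i$ and $j$. Hence the right side equals $\sum_\theta\widehat{\mathrm{MSE}}(\theta)$.

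On $\mathbb Z$, use $K$ consecutive parameter values. The worst-case MSE of any estimator is at least $\frac12\sum_{n=1}^{K}(1-n/K)\,n\,(p_n+p_{-n})$. Let $K\to\infty$, and note that the ML risk is constant. ∎

In particular, ML has efficiency at least $1/4$ in every change-point model of Example 1. For unimodal likelihoods this efficiency bound is already a consequence of the inequality $(\text{mode}-\text{mean})^2\le3\,\text{variance}$ of Johnson and Rogers [19]. Corollary 1 extends it to likelihoods with arbitrarily many peaks.

The value $1/4$ cannot be improved. In the limit of Example 3, both $\overline{\widehat{\mathrm{MSE}}}$ and the MMSE tend to $N(N+2)/12$, whereas $\overline{\mathrm{MSE}}_{\mathrm{ML}}\to N(2N+1)/6$.

## 6. Application to ML Estimation of a Change Point

We now let $\Theta=\mathbb Z$ in Example 1, which is the standard model for a change far from the ends of the record [7]. Corollary 1 places $\mathrm{MSE}_{\mathrm{ML}}/\widehat{\mathrm{MSE}}$ in $[1,4]$. For symmetric models the range is much narrower.

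**Theorem 3.** *Assume that*

- **A1** *$f_0$ and $f_1$ are mutually absolutely continuous, and the distribution of $\ln(f_0/f_1)$ has no atoms.*
- **A2** *The distribution of $\ln(f_0/f_1)$ under $f_1$ equals that of $\ln(f_1/f_0)$ under $f_0$.*

*With $a\triangleq\sum_{n\ge1}p_n$, we have $\widehat{\mathrm{MSE}}\ge a+2a^2$ and*

$$
\boxed{2\,\widehat{\mathrm{MSE}}\le\mathrm{MSE}_{\mathrm{ML}}\le2\,\widehat{\mathrm{MSE}}+2a^2\le3\,\widehat{\mathrm{MSE}}.} \tag{8}
$$

**Proof:** See Appendix C. The prediction turns out to be exactly the variance of the estimator that searches only to the right of $\bar\theta$. The main task is to bound the loss of second moment caused by competition between the two sides. ∎

The assumptions hold for a shift in the mean of a nondegenerate Gaussian vector of any dimension, and for a location shift in logistic or Student noise. For a Gaussian shift of $\rho$ standard deviations, $p_n=Q(\rho\sqrt n/2)$. As $\rho\to\infty$ we have $a\to0$, and the ratio $\mathrm{MSE}_{\mathrm{ML}}/\widehat{\mathrm{MSE}}\le2+2a$ tends to two. Hence the lower constant is optimal.

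It follows from (8) that $(\sqrt6\,\widehat{\mathrm{MSE}})^{1/2}$ is within 11% of the true root MSE for every model satisfying A1 and A2.

## 7. Numerical Results

The values below are evaluations of the formulas above. No simulation is involved.

### 7.1. Gaussian Change Point

| Shift $\rho$ | $a$ | $\widehat{\mathrm{MSE}}$ | Interval for $\mathrm{MSE}_{\mathrm{ML}}$ from (8) |
|---|---|---|---|
| 2 | 0.331 | 0.719 | [1.43, 1.66] |
| 3 | 0.0904 | 0.123 | [0.246, 0.263] |
| 4 | 0.0254 | 0.0284 | [0.0567, 0.0581] |

As $\rho\to0$, we have $\rho^2a\to2$ and $\rho^4\widehat{\mathrm{MSE}}\to12$. The rescaled interval tends to $[24,32]$, which contains the known value $26$. The optimal estimator attains $16\zeta(3)\approx19.2$ in this limit. Thus the lower bound in (8) is specific to ML and cannot follow from any bound valid for all estimators.

### 7.2. Cusp Location

A signal proportional to $\operatorname{sgn}(t-\theta)|t-\theta|^{H-1/2}$, $1/2\le H<1$, in white Gaussian noise gives $d(h)=|h|^{2H}$ after normalization. The process $X$ is then a fractional Brownian motion minus $|h|^{2H}/2$, the limit process for cusp estimation [12]. Theorem 2 and Remark 2 give the upper bound in

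$$
C_H\le\mathrm{MSE}_{\mathrm{ML}}\le4C_H,\qquad
C_H\triangleq\int_0^\infty h\,Q(h^H/2)\,dh=\frac{8^{1/H}\,\Gamma(\frac1H+\frac12)}{4\sqrt\pi}.
$$

The lower bound is the classical ZZB with an expanding uniform prior. For example, $C_{1/2}=12$, $C_{2/3}\approx3.19$ and $C_{3/4}\approx2.12$.

## 8. Conclusions

Although the expression of [1] was derived for a single symmetric peak, it controls the MSE of many estimators with rough objective functions. Four times the prediction is a valid upper bound for change points, gradual changes, S-shaped edges and cusps. For ML, the same pairwise probabilities also determine the best attainable MSE to within a factor of four.

Two questions remain open. We have proved the lower constant two only under A1 and A2, and for other change-point models our lower constant is one. We also do not know the best upper constant under A1 and A2, and we do not claim that it is three.

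## Appendix A. Proof of Theorem 1

Let $\tau(y_1,\dots,y_k)$ be the last index $j\in\{0,\dots,k\}$ that maximizes $y_1+\dots+y_j$. Increasing $y_i$ raises the partial sums with $j\ge i$ by a common amount and leaves the others unchanged. Hence $\tau$ is nondecreasing in each argument.

Put $T_n\triangleq\tau(\xi_1,\dots,\xi_n)$ and $T_n'\triangleq\tau(\xi_2,\dots,\xi_n)$, with $T_0=T_1'=0$. Outside $\mathcal E_n$, the index $n$ is not a maximizer, so $T_n=T_{n-1}$. On $\mathcal E_n$, the index $0$ is not the last maximizer, so $T_n=1+T_n'$. Therefore

$$
E\varphi(T_n)-E\varphi(T_{n-1})=E[\varphi(1+T_n')-\varphi(T_n');\mathcal E_n]-R_n, \tag{A.1}
$$

where

$$
R_n\triangleq E[\varphi(T_{n-1});\mathcal E_n]-E[\varphi(T_n');\mathcal E_n].
$$

We have $R_1=0$, and (3) with $F=\varphi\circ\tau$ gives $R_n\ge0$. Since $T_n'\le n-1$ and $\varphi$ is convex, the right side of (A.1) is at most $[\varphi(n)-\varphi(n-1)]p_n$.

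The sequence $T_n$ is nondecreasing, and if $\hat\theta-\bar\theta=k>0$ then $T_n=k$ for all admissible $n\ge k$. Summing (A.1) gives

$$
E[\varphi(|\hat\theta-\bar\theta|);\hat\theta>\bar\theta]\le\sum_{n>0}[\varphi(n)-\varphi(n-1)]p_n .
$$

On the left side of $\bar\theta$, the same argument applies with the first maximizer and the strict events $\mathcal E_{-n}$. Adding the two bounds proves (4). ∎

## Appendix B. Proof of Theorem 2

By (A.1) and left–right symmetry, it suffices to determine the sign of $R_n$. For $\varphi(t)=t$, the identity (A.1) reads $ET_n-ET_{n-1}=p_n-R_n$, so this also covers part 3.

Fix $n\ge2$. Consider the vectors

$$
Y^1=(X_0,\dots,X_{n-1}),\qquad Y^0=(X_1,\dots,X_n),
$$

indexed by $k=0,\dots,n-1$. Their maximizing indices are almost surely unique and equal $T_{n-1}$ and $T_n'$.

Subtract from each vector the average of its coordinates. By (6), both then have the same covariance matrix $\Sigma$, which is invariant under the reversal $J:k\mapsto n-1-k$. Put $W=X_n$. Up to additive constants independent of $k$, the means $\mu^i$ of $Y^i$ and the covariances $c^i$ between $Y^i$ and $W$ are

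$$
\begin{aligned}
\mu^1_k&=-\tfrac12d(k), & c^1_k&=\tfrac12[d(k)-d(n-k)],\\
\mu^0_k&=-\tfrac12d(k+1), & c^0_k&=\tfrac12[d(k+1)-d(n-1-k)].
\end{aligned}
$$

For $\lambda\in[0,1]$, let $(Y^\lambda,W)$ be Gaussian with the linearly interpolated mean and covariance. The law of $W$ remains $\mathcal N(-d(n)/2,d(n))$, and we denote its density by $f_W$. Up to constants, the derivatives in $\lambda$ are

$$
\dot\mu_k=\tfrac12\Delta_k,\qquad \dot c_k=-\tfrac12(\Delta_k+\Delta_{n-1-k}).
$$

For $\beta>0$, define

$$
F(y)\triangleq\frac{\sum_k\varphi(k)e^{\beta y_k}}{\sum_ke^{\beta y_k}} .
$$

For any vector $u$ we have $u\cdot\nabla F(y)=\beta\operatorname{Cov}_y(\varphi,u)$, where the covariance is over the index $k$ with weights proportional to $e^{\beta y_k}$. In particular, the additive constants play no role.

For a smooth step function $\chi$, Gaussian interpolation [15] gives

$$
\frac{d}{d\lambda}E[F(Y^\lambda)\chi(W)]=E[\dot\mu\cdot\nabla F(Y^\lambda)\,\chi(W)]+E[\dot c\cdot\nabla F(Y^\lambda)\,\chi'(W)].
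$$

Integrate over $\lambda$ and let $\chi$ tend to the indicator of $[0,\infty)$. Since $\nabla F$ is bounded and continuous, and $W$ is nondegenerate,

$$
\begin{aligned}
&E[F(Y^1);W\ge0]-E[F(Y^0);W\ge0]\\
&\quad=\beta\int_0^1E[\operatorname{Cov}_{Y^\lambda}(\varphi,\dot\mu);W\ge0]\,d\lambda
+\beta f_W(0)\int_0^1E[\operatorname{Cov}_{Y^\lambda}(\varphi,\dot c)\mid W=0]\,d\lambda .
\end{aligned}\tag{B.1}
$$

By Chebyshev's association inequality, the first term is nonnegative if $\Delta$ is nondecreasing, and nonpositive if $\Delta$ is nonincreasing.

For the second term, note that given $W=0$, the vector $Y^\lambda$ has mean $\mu^\lambda+c^\lambda/2$ and covariance $\Sigma-c^\lambda(c^\lambda)^{\mathrm T}/d(n)$. The formulas above give

$$
Jc^1=-c^0,\qquad J(\mu^1+c^1/2)=\mu^0+c^0/2 .
$$

Hence, given $W=0$, the vectors $JY^\lambda$ and $Y^{1-\lambda}$ have the same law. Since $J\dot c=\dot c$, we may replace $\varphi$ by $(\varphi+J\varphi)/2$ in the second term of (B.1).

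If $\varphi(t)=t$, this symmetrized sequence is constant and the term vanishes. If $\varphi$ is convex and $\Delta$ is concave, then $\varphi+J\varphi$ and $\dot c$ are both convex and symmetric. Both are therefore nondecreasing functions of $|k-(n-1)/2|$, and their covariance is nonnegative.

As $\beta\to\infty$, the left side of (B.1) tends to $R_n$. Thus $R_n\ge0$ in parts 1 and 2, and $R_n\le0$ in part 3. ∎

## Appendix C. Proof of Theorem 3

### C.1. An Exact Expression

Let $S_n=X_n$ for $n\ge0$. By A2, the walk on the left is an independent copy of $S$. A change of measure gives

$$
E\,G(-S_1,\dots,-S_n)=E[e^{S_n}G(S_1,\dots,S_n)] \tag{C.1}
$$

for every nonnegative $G$. Since $Ee^{S_1/2}<1$, the $p_n$ decay geometrically and $S_n\to-\infty$.

Let $A=\max_{n\ge0}S_n$, attained at $T$, and let $B$ be the maximum on the left. Put

$$
D\triangleq A-B,\qquad g(z)\triangleq P(D>z),\qquad q\triangleq P(A=0)\in(0,1).
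$$

The variable $D$ is symmetric, and by A1 its only atom is $P(D=0)=q^2$. Let $U$ be the restriction of $\sum_{n\ge1}P(S_n\in\cdot)$ to $(0,\infty)$. It is atomless and has mass $a$.

The Baxter–Spitzer identity [16, Ch. XII and XVIII] states that, for $0<z\le1$ and $\lambda\ge0$,

$$
E[z^Te^{-\lambda A}]=\exp\sum_{n\ge1}\frac1nE[z^ne^{-\lambda S_n}-1;S_n>0].
$$

Thus $(T,A)$ is distributed as the sum of the points $(n,x)$ of a Poisson process with intensity $n^{-1}P(S_n\in dx)$, $x>0$. Separating the diagonal and off-diagonal terms of $T^2$, we obtain for nonnegative $G$

$$
E[T^2G(A)]=\int_{(0,\infty)}EG(A+x)\,(M+U*U)(dx), \tag{C.2}
$$

where $M$ is the restriction of $\sum_nnP(S_n\in\cdot)$ to $(0,\infty)$. The mass of $M$ is $\sum_{n\ge1}np_n=\widehat{\mathrm{MSE}}$. We have $ET=a$, so $\operatorname{Var}T=\widehat{\mathrm{MSE}}$.

If $V=\sum_{n\ge1}P(S_n\in\cdot)$, then $\sum_nnP(S_n\in\cdot)=V+V*V$. By (C.1), $V(-dy)=e^yU(dy)$ for $y>0$. Consequently

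$$
\int G\,dM=\int G\,dU+\iint\big[G(x+y)+e^{\min(x,y)}G(|x-y|)\big]U(dx)U(dy). \tag{C.3}
$$

Taking $G=1$ shows that $\widehat{\mathrm{MSE}}\ge a+2a^2$.

By symmetry, $\mathrm{MSE}_{\mathrm{ML}}=2ET^2-2E[T^2;A<B]$. Combining (C.2) and (C.3) yields

$$
\mathrm{MSE}_{\mathrm{ML}}=2\big(\widehat{\mathrm{MSE}}+a^2-L_1-L_2\big), \tag{C.4}
$$

where

$$
\begin{aligned}
L_1&\triangleq\int g\,dU+\iint\big[2g(x+y)+g(|x-y|)\big]U(dx)U(dy),\\
L_2&\triangleq\iint\big(e^{\min(x,y)}-1\big)g(|x-y|)\,U(dx)U(dy).
\end{aligned}
$$

Both terms are nonnegative, which proves the upper bounds in (8). It remains to show that each is at most $a^2/2$.

### C.2. Two Mixture Representations

Split a finite path of $S$ at its maximum. Summed over all lengths, the part before the maximum contributes the measure $P(A\in dx)/q$. By (C.1) and reversal of the increments, the part after the maximum contributes $e^yP(B\in dy)/q$ for a descent of size $y$. Hence

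$$
q^2U(dx)=E[e^B;A-B\in dx],\qquad x>0, \tag{C.5}
$$

and, by symmetry,

$$
q^2(\delta_0+2U)(dx)=E[e^{\min(A,B)};|D|\in dx]. \tag{C.6}
$$

For $t\ge0$, apply the strong Markov property at the first passage above $t$. Given $A>t$, the variable $A$ is the first-passage position plus an independent copy of $A$. This has two consequences.

**(a)** The measure $\delta_0+2U$ is a positive mixture of the laws of $|c+D|$, $c\in\mathbb R$. To see this, insert

$$
e^{\min(A,B)}=1+\int_0^\infty e^t\,\mathbf 1\{A>t,\,B>t\}\,dt
$$

into (C.6), and apply the first-passage decomposition to $A$ and to $B$.

**(b)** The restriction of $U$ to $(t,\infty)$ is a positive mixture of the laws of $c+A$. To see this, condition on $B$ in (C.5) and use the first passage above $B+t$.

### C.3. The Bound on $L_1$

Let $D'$ be an independent copy of $D$. For every real $c$ and every $y\ge0$, we claim that

$$
P(|D'|>|c+D|+y)\le P(|c+D|>|D'|+y), \tag{C.7}
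$$

$$
E\,g(|c+D|)\le(1-q^4)/4. \tag{C.8}
$$

Write $D=\varepsilon|D|$ with an independent random sign $\varepsilon$. Then

$$
|D'|-|c+D|\le Z\triangleq|D'|-|D|-\varepsilon c ,
$$

and $Z$ is symmetric. The left side of (C.7) is at most $P(Z>y)=P(Z<-y)$, which is at most the right side.

The left side of (C.8) equals $\frac12P(|D'|>|c+D|)$. This event implies both $Z>0$ and $(D,D')\ne(0,0)$. The latter event has probability $1-q^4$, and $Z$ remains symmetric conditionally on it. This proves (C.8).

By (a), we may integrate (C.7) over the mixture. Using $P(|D'|>z)=2g(z)$ for $z\ge0$, we get

$$
2g(y)+4\int g(x+y)\,U(dx)\le2\int_{x>y}[1-2g(x-y)]\,U(dx).
$$

Integration with respect to $U(dy)$ gives $2L_1\le a^2$.

### C.4. The Bound on $L_2$

Write $e^{\min(x,y)}-1=\int_0^\infty e^t\,\mathbf 1\{x>t,\,y>t\}\,dt$. By (b), on $\{x>t,\,y>t\}$ the difference $x-y$ follows a positive mixture of the laws of $c+D$. Hence (C.8) gives

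$$
L_2\le\frac{1-q^4}{4}\,\Xi,\qquad
\Xi\triangleq\iint\big(e^{\min(x,y)}-1\big)U(dx)U(dy). \tag{C.9}
$$

We bound $\Xi$ by writing it as a variance. Let $\langle\cdot\rangle$ denote the average over a Cauchy variable $\omega$ with $\langle e^{i\omega x}\rangle=e^{-|x|/2}$, and let $s=\frac12+i\omega$. For $x,y\ge0$,

$$
\langle e^{sx+\bar sy}\rangle=e^{\min(x,y)} . \tag{C.10}
$$

Define

$$
\Phi\triangleq Ee^{sA},\qquad \Psi\triangleq\int e^{sx}U(dx),\qquad w\triangleq Ee^{\min(A,B)}-1 .
$$

The martingale $e^{S_n}$ gives $P(A>t)\le e^{-t}$. Together with (C.6), this shows that all three converge absolutely. From (C.6) we also obtain

$$
2q^2a=1-q^2+w,\qquad |\Phi|^2=q^2(1+\Psi+\bar\Psi). \tag{C.11}
$$

By (C.10), $\langle\Psi\rangle=a$, $\langle\Psi^2\rangle=a^2$ and $\langle|\Psi|^2\rangle=a^2+\Xi$. Therefore

$$
\operatorname{Var}_\omega|\Phi|^2=2q^4\,\Xi . \tag{C.12}
$$

Put $K\triangleq\Phi-1$ and $r\triangleq1-q$. Again by (C.10), $\langle K\rangle=\langle K^2\rangle=0$ and $\langle|K|^2\rangle=w$.

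We next show that $|K|^2\le r$. Let $\nu$ be the first time at which $S$ is positive, so that $P(\nu<\infty)=r$, and let $\vartheta\triangleq E[e^{sS_\nu};\nu<\infty]$. The strong Markov property gives $\Phi=q/(1-\vartheta)$, so $K=(\vartheta-r)/(1-\vartheta)$. The Cauchy–Schwarz inequality and optional stopping give

$$
|\vartheta|^2\le r\,E[e^{S_\nu};\nu<\infty]\le r .
$$

It follows that $r|1-\vartheta|^2-|\vartheta-r|^2=q(r-|\vartheta|^2)\ge0$, as required.

We may thus write $w=ru$ with $u\in[0,1]$. In the decomposition $|\Phi|^2=1+2\Re K+|K|^2$, the second term has variance $2w$ and the third has variance at most $w(r-w)$. By (C.12), the triangle inequality and the Cauchy–Schwarz inequality,

$$
2q^4\,\Xi\le ru\Big(\sqrt2+\sqrt{r(1-u)}\Big)^2\le r(3-q)\,u(2-u). \tag{C.13}
$$

Finally, we use the identities

$$
(3+q)-(1+q^2)(3-q)=q(1-q)(2-q)\ge0,
$$

$$
(1+q+u)^2-(1+q)(3+q)\,u(2-u)=\big(1+q-(2+q)u\big)^2\ge0 .
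$$

Since $1-q^4=r(1+q)(1+q^2)$, they combine with (C.9), (C.13) and (C.11) to give

$$
8q^4L_2\le r^2(1+q)(1+q^2)(3-q)\,u(2-u)\le r^2(1+q+u)^2=4q^4a^2 .
$$

Hence $L_2\le a^2/2$. Substituting both bounds into (C.4) proves that $\mathrm{MSE}_{\mathrm{ML}}\ge2\widehat{\mathrm{MSE}}$. ∎
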